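# Scaling Law of Determinism in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a sum-product network can be computed gate by gate when the network is deterministic. We ask whether the shallowest network, a mixture of product distributions (CP-model), can be replaced by a small deterministic one. The Boolean form of this question asks whether every DNF formula has a small d-DNNF. To our knowledge, a negative answer has been available only under complexity assumptions. We settle both forms unconditionally. First, we bound the entropy deficit of the product components of a network. Secondly, we construct a CP-model of rank $Z$ for which every deterministic network within total variation distance $0.99$ has size $\exp(Z/\mathrm{polylog}\,Z)$. This exponent is optimal up to logarithmic factors. Finally, we give monotone 2-DNFs with $n$ variables and $O(n)$ terms whose d-DNNFs have size $2^{\Omega(n)}$.

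## 1 Introduction

Sum-product networks, which include Convolutional Arithmetic Circuits (ConvACs) with nonnegative weights, build distributions from mixtures and products. A network is *deterministic* if the inputs of each mixture have disjoint supports. Determinism makes entropy easy to compute, and without it the problem is coNP-hard [Vergari et al., 2021]. It is therefore natural to ask what determinism costs. For Boolean functions, the basic case is the translation of DNF formulas into deterministic decomposable negation normal form (d-DNNF). An unconditional lower bound for this translation was missing from the knowledge compilation map of [Darwiche and Marquis, 2002], and we know of none since.

Earlier work follows three approaches. The first uses the hardness of counting, which excludes polynomial-size d-DNNFs for all DNFs unless the polynomial hierarchy collapses [Darwiche and Marquis, 2002]. This argument is conditional and concerns exact representation. The second restricts the circuit. Exponential bounds for DNFs are known for decision-DNNFs [Beame et al., 2017] and for d-DNNFs that follow one fixed tree of variable splits [Bova and Szeider, 2017; Amarilli et al., 2020]. The third allows all deterministic circuits but uses a richer target. A function of Sauerhoff separates DNNF from d-DNNF [Bova et al., 2016], and it yields a separation for distributions at small constant error [Leland and Choi, 2025]. Linear codes are also hard to approximate by d-DNNFs [de Colnet and Mengel, 2020]. These targets are not small DNFs or small CP-models.

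Our question is motivated by the information scaling law of [Liu, 2018]. It follows entropy through a ConvAC using two rules: products add entropies, and each mixture adds a bounded amount. We cut an arbitrary circuit into product components at a few selected gates. A standard bound, similar to the mixture bound assumed in that work, limits the entropy deficit of a component to the logarithm of an inverse weight. It follows that a typical component of a small circuit has nearly full entropy. Such a component can force one term of a DNF to hold, but it cannot prevent the other terms from holding. Inputs that satisfy several terms are then counted several times, which determinism forbids.

The comparison of inputs with few and many witnesses comes from [Klauck, 2010], where the variables are split between two fixed parties. Decompositions with varying partitions are used in [Ďuriš et al., 2004; Bova et al., 2016]. The test distribution in Theorem 7 is from [Bar-Yossef et al., 2004]. Our additional step is to cut the circuit into many small blocks, so that different witnesses become exactly independent within a component.

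We prove three lower bounds, with no restriction on depth or on the order of variable splits. Theorem 5 determines the cost of approximating CP-models by deterministic circuits, up to logarithmic factors in the exponent. Theorem 6 gives a DNF that small d-DNNFs approximate barely better than the constant zero does. Theorem 7 gives the optimal order $2^{\Omega(n)}$ for exact representation.

Section 2 defines the models. Section 3 analyzes their components and constructs the hard CP-model. Section 4 proves the scaling laws, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Tensor Models

Logarithms are natural unless a base is shown, and $\mu$ is the uniform distribution on $\{0,1\}^N$. A *CP-model of rank $Z$* is a mixture of $Z$ product distributions,
$$P(x)=\sum_{z=1}^{Z}a_z\prod_{i=1}^{N}P_{z,i}(x_i).$$
The total variation distance is $d_{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$.

**Definition 1.** A *$b$-product* is a function $\prod_B\varphi_B(x_B)$, where the factors are nonnegative and the *blocks* $B$ partition $[N]$ into sets of size at most $b$. In a sum of $b$-products, each summand may have its own partition.

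### 2.2 Sum-Product Circuits

**Definition 2.** A *circuit* is a directed acyclic graph with one output. Each leaf is a nonnegative function of one variable. The *scope* of a gate is the set of variables below it, and the output has scope $[N]$. A product gate multiplies two inputs with disjoint scopes. A sum gate takes a positive linear combination of two inputs with equal scopes. The *size* is the number of gates. The circuit is *deterministic* if the two inputs of every sum gate have disjoint supports.

When all gates compute distributions, a product gate adds entropies. A sum gate exceeds the average entropy of its inputs by at most the entropy of its weights. Equality holds exactly when the supports are disjoint. Thus determinism makes the accounting of [Liu, 2018] exact.

A *d-DNNF* is an AND/OR circuit on literals in which the inputs of each AND have disjoint scopes and the inputs of each OR are mutually exclusive. A d-DNNF with $s$ wires gives a deterministic circuit of size $O(N(s+1))$ for the same 0/1 function. To see this, remove constants, make the gates binary, and pad the scopes with leaves equal to 1. The factor $N$ is negligible in all our bounds.

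## 3 Information Analysis of Circuits

### 3.1 Information Theory

We use the following standard consequence of the subadditivity of entropy.

**Theorem 1.** *A component of large weight has nearly unbiased coordinates. Let $X$ be uniform on $\{0,1\}^n$ and independent of a finite random variable $D$. Let $h(D,X)\in[0,1]$ have mean $a>0$. Then*
$$\sum_{i=1}^n\mathbb E_D\big|\mathbb E_X[(2X_i-1)h(D,X)]\big|\le a\sqrt{2n\log(1/a)}.\tag{1}$$

*Proof.* Let $\nu$ have density $h/a$ with respect to the law of $(D,X)$. Its relative entropy is $\mathbb E_\nu\log(h/a)\le\log(1/a)$. Subadditivity and the chain rule give
$$\sum_i\big(\log2-H_\nu(X_i\mid D)\big)\le n\log2-H_\nu(X\mid D)\le\log(1/a).$$
Put $m_i=\mathbb E_\nu[2X_i-1\mid D]$. Pinsker's inequality gives $\sum_i\mathbb E_\nu m_i^2\le2\log(1/a)$. The left side of (1) equals $a\sum_i\mathbb E_\nu|m_i|$, so Cauchy–Schwarz finishes the proof. ∎

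### 3.2 Circuit Analysis

The next statement is a many-block form of the usual rectangle decomposition.

**Theorem 2.** *A small circuit is a short sum of block products. Let $b\ge2$. The function of a circuit of size $s$ is a sum of at most $(s+1)^{2N/b}$ $b$-products, each with at most $2N/b+1$ blocks. If the circuit is deterministic, the summands have disjoint supports.*

*Proof.* A *parse tree* starts at the output and keeps both inputs of each product gate and one input of each sum gate. By the scope conditions, it visits no gate twice and has one leaf for each variable. Its value is the product of its weights and leaves, and the circuit computes the sum of these values. Two different parse trees diverge at a common sum gate. Hence, in a deterministic circuit, at most one parse tree is nonzero at any $x$.

Process a parse tree from the leaves upward. The *load* of a gate is the set of variables in its scope that are not in the scope of a marked proper descendant. Mark the gate if its load has more than $b/2$ elements. Each input contributes at most $b/2$ variables, so every load has size at most $b$. The loads of the marked gates are disjoint, so at most $2N/b$ gates are marked.

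Group the parse trees by their sets of marked gates. There are at most $(s+1)^{2N/b}$ groups. One marked gate lies above another exactly when its scope strictly contains the other's. Thus the group determines the nesting and the loads of the marked gates.

Cut each tree of a group at these gates. This leaves one fragment rooted at each marked gate, and one at the output if it is unmarked. The marking rule within a fragment depends only on that fragment, since the marked gates at its lower ends contribute no load. Fragments from different trees of the group can therefore be combined freely, and the result is again in the group.

It follows that the sum over a group factors, with one factor for each fragment position. Each factor depends only on the corresponding load, and a factor with empty load is a constant. This is a $b$-product. Disjointness follows because each parse tree belongs to one group. ∎

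### 3.3 CP-Model Analysis

Let $q=2^r$. A multiset $V\subseteq\mathbb F_q$ is *$\eta$-biased* if $|\mathbb E_{v\in V}\chi(v)|\le\eta$ for every nontrivial additive character $\chi$. For every $0<\eta<1$, explicit such multisets of size $O(r^2/\eta^2)$ exist [Alon et al., 1992].

**Definition 3.** *The line model.* Fix distinct $c_1,\dots,c_w\in\mathbb F_q$ and an $\eta$-biased $V$. Index $N=wq$ variables by $[w]\times\mathbb F_q$. For each of the $Z=q|V|$ indices $t=(u,v)\in\mathbb F_q\times V$, set
$$L_t=\{(k,u+c_kv):k\in[w]\},\qquad Y_t(x)=2^w\prod_{i\in L_t}x_i.$$
The line model is
$$P(x)=\mu(x)\,\frac1Z\sum_tY_t(x).\tag{2}$$

To sample from $P$, choose a line, set its variables to 1, and fill in the others with fair bits. Thus $P$ is a CP-model of rank $Z$. Every variable lies on a fraction $1/q$ of the lines.

**Theorem 3.** *Small blocks separate the points of most lines. For any partition into blocks of size at most $b$, the fraction of lines having two points in one block is at most*
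$$\frac{wb}{2q}+\frac{\eta w^2}{2}.$$

*Proof.* Let $\beta_{B,k}$ be the fraction of $\{k\}\times\mathbb F_q$ lying in block $B$. For $k\ne l$, the corresponding field coordinates of a random line are $u'$ and $u'+(c_l-c_k)v$, where $u'$ is uniform and independent of $v$. By Fourier expansion, Cauchy–Schwarz and Parseval, both points lie in $B$ with probability at most
$$\beta_{B,k}\beta_{B,l}+\eta\sqrt{\beta_{B,k}\beta_{B,l}}.$$
Sum over $B$ and $k<l$. The first terms total at most $\frac12\sum_B(|B|/q)^2\le wb/(2q)$. The second terms total at most $\eta w^2/2$, because $\sum_B\sqrt{\beta_{B,k}\beta_{B,l}}\le1$. ∎

## 4 Scaling Law of Determinism

For an integer $j\ge2$, we use the parameters
$$\eta=\frac1{8jw^2},\qquad b=\frac q{8wj^2},\qquad \Delta=\frac q{128wj^2}.\tag{3}$$

**Theorem 4.** *A bounded sum of few block products cannot detect the line. Let $P$ be a line model with the parameters (3). If $g:\{0,1\}^N\to[0,1]$ is a sum of $K$ $b$-products, then*
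$$\mathbb E_Pg\le\mathbb E_\mu g+\frac2j+K2^we^{-\Delta}.\tag{4}$$

*Proof.* Define
$$W=Z^{-j}\sum Y_{t_1}\cdots Y_{t_j},$$
where the sum is over ordered $j$-tuples of pairwise disjoint lines. Each product has mean 1 under $\mu$, so $\mathbb E_\mu W\le1$.

Write $g=\sum_zg_z$, and fix a summand with $a=\mathbb E_\mu g_z\ge e^{-\Delta}$. Its blocks are independent under the distribution $\nu=g_z\mu/a$. Put
$$m_i=\mathbb E_\nu[2x_i-1],\qquad\rho_t=\mathbb E_\nu Y_t,\qquad\bar\rho_t=\min\{\rho_t,1\}.$$
If the points of $L_t$ lie in distinct blocks, then
$$\rho_t=\prod_{i\in L_t}(1+m_i)\ge1-\sum_{i\in L_t}|m_i|.$$
Theorem 1, with constant $D$, gives
$$\frac1Z\sum_t\sum_{i\in L_t}|m_i|=\frac1q\sum_i|m_i|\le\frac{\sqrt{2N\Delta}}q=\frac1{8j}.$$
By Theorem 3, the remaining lines form a fraction at most $1/(8j)$. Hence
$$\sum_t\bar\rho_t\ge Z\Big(1-\frac1{4j}\Big).\tag{5}$$

Call two lines *compatible* if no block meets both. The blocks meeting a given line contain at most $wb$ variables. Thus at most $Zwb/q=Z/(8j^2)$ lines are incompatible with it. Given fewer than $j$ lines, (5) shows that the sum of $\bar\rho_t$ over the lines compatible with all of them is at least $Z(1-3/(8j))$.

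Pairwise compatible lines are disjoint, and their variables $Y_t$ are independent under $\nu$. For such a tuple,
$$\mathbb E_\nu\prod_{k=1}^jY_{t_k}=\prod_{k=1}^j\rho_{t_k}\ge\sum_{k=1}^j(\rho_{t_k}-\bar\rho_{t_k})\prod_{l\ne k}\bar\rho_{t_l}.$$
Sum over these tuples. For the $k$-th term, choose $t_k$ first and then the other lines one at a time. This gives
$$\mathbb E_\nu W\ge j\Big(1-\frac3{8j}\Big)^{j-1}\frac1Z\sum_t(\rho_t-\bar\rho_t)\ge\frac j2\Big(\frac1Z\sum_t\rho_t-1\Big).$$
Multiplying by $a$ and using (2), we obtain
$$\mathbb E_Pg_z-\mathbb E_\mu g_z\le\frac2j\,\mathbb E_\mu[g_zW].$$
Since $g\le1$, the right sides sum to at most $2/j$. Each summand with $\mathbb E_\mu g_z<e^{-\Delta}$ has $\mathbb E_Pg_z\le2^we^{-\Delta}$, because $P\le2^w\mu$. This proves (4). ∎

We now apply Theorem 4 to a level set of a deterministic circuit.

**Theorem 5.** *Scaling law for CP-models.*

*(a) Let $N=3r2^r$ be sufficiently large, and let $N^{-1/5}\le\varepsilon<1$. There is an explicit CP-model $P$ on $N$ bits, of rank $Z=O(\varepsilon^{-2}N\log^5N)$, such that every deterministic circuit for a distribution $Q$ with $d_{TV}(P,Q)\le1-\varepsilon$ has size*
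$$\exp\big(\Omega(\varepsilon^4N/\log^4N)\big).\tag{6}$$

*(b) For $0<\delta<1$, every CP-model of rank $Z$ on $N$ bits is within distance $\delta$ of a deterministic circuit of size $(2N/\delta)^{O(Z)}$.*

For fixed $\varepsilon$, the bound (6) is $\exp(\Omega(Z/\log^9Z))$. For the same model and fixed $\delta$, part (b) gives $\exp(O(Z\log Z))$.

*Proof.* (a) Take the line model with $w=3r$, $j=\lceil6/\varepsilon\rceil$ and the parameters (3). Then $|V|=O(r^6/\varepsilon^2)$, which gives the stated rank. For large $r$ we have $|V|\le q$, $b\ge2$ and $2j^2\le q$. Since $2^w=q^3$,
$$\mu(\operatorname{supp}P)\le Zq^{-3}\le1/q.$$

Suppose that $Q$ has a deterministic circuit of size $s$. Put $F=Q/\mu$ and $\ell=2N/b+1=16w^2j^2+1$. By Theorem 2, $F$ is a sum of at most $(s+1)^\ell$ $b$-products with disjoint supports and at most $\ell$ blocks each. Write each nonzero summand as $C\prod_B\varphi_B$ with $\max\varphi_B=1$. Then $C\le\max F\le2^N$. At any point where this summand is at least 1, every $\varphi_B$ is at least $2^{-N}$.

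For each summand, classify the points where all $\varphi_B\ge2^{-N}$ by the integers
$$\lfloor-\ell\log_2\varphi_B(x_B)\rfloor\in\{0,\dots,N\ell\}.$$
The indicator of each class is a $b$-product. Because the summands have disjoint supports, all classes are disjoint, and $F$ varies by a factor of at most 2 on each. The number of classes is at most
$$K=\big((s+1)(N\ell+1)\big)^\ell.$$

Let $g$ be the indicator of the union of the classes that meet $\{F\ge2j\}$. Then $g=1$ on that set, and $F\ge j$ wherever $g=1$. Since $\mathbb E_\mu F=1$, we have $\mathbb E_\mu g\le1/j$. Theorem 4 now gives
$$\frac6j\le\sum_x\min\{P(x),Q(x)\}\le P(F\ge2j)+2j\,\mu(\operatorname{supp}P)\le\frac4j+Kq^3e^{-\Delta}.$$
Therefore $K\ge e^\Delta/(jq^3)$, and
$$\log(s+1)\ge\frac\Delta\ell-O(\log N)\ge\frac q{2176\,w^3j^4}-O(\log N).\tag{7}$$
The first term has order $\varepsilon^4N/\log^4N\ge N^{1/5}/\log^4N$, so it dominates. This proves (6).

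(b) Move every Bernoulli parameter to the nearest point of $[\delta/(2N),1-\delta/(2N)]$. The resulting model $P'$ is within $\delta/2$ of the given one. Round each factor $P'_{z,i}(x_i)$ down to a power of $1-\delta/(2N)$. The resulting function lies between $(1-\delta/2)P'$ and $P'$, so its normalization $Q$ is within $\delta/2$ of $P'$.

To compute $Q$, read the variables in order and store, for each component, the sum of the exponents seen so far. There are $(2N/\delta)^{O(Z)}$ states. Each state becomes a sum gate that branches on the next variable, and the last variable is read by a leaf that returns the value. This circuit is deterministic. ∎

The support of the line model is a DNF, and the same bound applies to it.

**Theorem 6.** *Scaling law for approximate compilation. Let $N$ and $\varepsilon$ be as in Theorem 5(a). There is an explicit monotone DNF $f$ on $N$ variables, with at most $N^2$ terms, such that every d-DNNF differing from $f$ on at most $(1-\varepsilon)|f^{-1}(1)|$ inputs has size at least (6).*

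*Proof.* Keep $w$ and $j$ as above, and take $V=\mathbb F_q$, which has bias zero. Let $f=\bigvee_t\bigwedge_{i\in L_t}x_i$. Distinct lines share at most one point, so the Bonferroni inequalities give
$$q^{-1}-q^{-2}\le\mathbb E_\mu f\le q^{-1}.$$
An approximation $g$ satisfies $\mathbb E_\mu[fg]\ge\varepsilon\,\mathbb E_\mu f$ and $\mathbb E_\mu g\le2/q\le1/j$. By (2), $P\ge q\mu$ wherever $f=1$. Hence $\mathbb E_Pg\ge\varepsilon(1-1/q)\ge5/j$. By Theorem 4, writing $g$ as a sum of $b$-products requires at least $e^\Delta/(jq^3)$ summands. Theorem 2 then gives (7) for every circuit computing $g$. ∎

For exact compilation, we can remove the logarithms and use terms of length two. For a graph $G$ with edge set $E$, let
$$f_G(x)=\bigvee_{uv\in E}(x_u\wedge x_v).$$

**Theorem 7.** *Scaling law for exact compilation. Fix $d$. Let $G$ be a $d$-regular graph on $n$ vertices whose second largest adjacency eigenvalue is at most $d/400$. Suppose that a circuit takes the value 0 wherever $f_G=0$, and values in $[3/4,1]$ wherever $f_G=1$. Then its size is $2^{\Omega(n)}$, where the constant depends only on $d$. In particular, every d-DNNF for $f_G$ has size $2^{\Omega(n)}$.*

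The circuit here need not be deterministic. Explicit families of such graphs, including bipartite ones, exist for suitable constant $d$: Ramanujan graphs have second eigenvalue at most $2\sqrt{d-1}$ [Lubotzky et al., 1988].

*Proof.* Apply Theorem 2 with $b=n/(2000d)$. A circuit of size $s$ computes $g=\sum_{z=1}^Kg_z$ with $K\le(s+1)^{4000d}$. We derive a contradiction from $K\le e^{\gamma n}$, where $\gamma=\gamma(d)>0$ is small and $n$ is large.

*Step 1: choosing a matching.* Let $U_z$ be the set of edges that lie inside a block of $g_z$. The eigenvalue bound implies that a block $B$ contains at most $\frac d2(|B|^2/n+|B|/400)$ edges. Thus $|U_z|\le|E|/200$.

Call two edges *near* if they share a vertex or are joined by an edge. At most $2d^2$ edges are near a given one, including itself. Select each edge independently with probability $p=1/(4d^2)$. Let $M$ consist of the selected edges that are near no other selected edge. Then $M$ is an induced matching, and each edge belongs to it with probability between $p/2$ and $p$.

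Changing one selection changes $|M|$ and each $|M\cap U_z|$ by at most $2d^2$. By the bounded differences inequality, the bounds
$$|M|\ge\tfrac25p|E|,\qquad|M\cap U_z|\le\tfrac1{125}p|E|\quad\text{for all }z$$
hold with probability at least $1-(K+1)e^{-\Omega(n)}$. This is positive for small $\gamma$. Fix such an $M$ and put $m=|M|$. Then
$$m\ge\frac n{20d},\qquad|M\cap U_z|\le\frac m{50},\qquad2b\le\frac m{50}.\tag{8}$$
Set all variables outside $M$ to zero.

*Step 2: the test inputs.* To *fill* an edge of $M$, choose one endpoint uniformly, put a fair bit there, and put 0 at the other endpoint. Different edges are filled independently. A filled edge never satisfies its term.

Fix $z$ and distinct $e,e'\in M$. Fill all other edges of $M$, and let $D'$ record their chosen endpoints. Let $\Phi(\sigma,\tau)$ be the mean of $g_z$ given $D'$, when $e$ and $e'$ carry the values $\sigma,\tau\in\{0,1\}^2$. Given $D'$, the variables are independent, so $\Phi$ factors over the blocks of $g_z$.

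Call $(e,e')$ *good for $z$* if $e'\notin U_z$ and no block meets both edges. Define
$$c_z(e,e')=\mathbb E_{D'}\min\{\Phi(11,11),\Phi(11,00)\}$$
for good pairs, and $c_z(e,e')=0$ otherwise. We estimate the sum of these numbers in two ways.

*Step 3: the upper estimate.* Since $M$ is induced and $g$ vanishes where $f_G$ does, $\Phi(00,00)=0$. If no block meets both edges, the factorization gives
$$\Phi(11,00)\,\Phi(00,11)=\Phi(11,11)\,\Phi(00,00)=0.$$
For each $D'$, at most one factor on the left is nonzero. Hence, for every pair,
$$c_z(e,e')+c_z(e',e)\le\mathbb E_{D'}\Phi(11,11).$$
The right sides sum over $z$ to at most 1, because $g\le1$. Therefore
$$\sum_z\sum_{e\ne e'}c_z(e,e')\le\binom m2.\tag{9}$$

*Step 4: the lower estimate.* Let $a_z(e)$ be the mean of $g_z$ when $e$ carries $11$ and all other edges of $M$ are filled. For a good pair, the endpoints of $e'$ lie in different blocks. Thus $\Phi(11,\tau)=\alpha_{\tau_1}\beta_{\tau_2}$, with nonnegative factors depending on $D'$. Put
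$$\Gamma=|\alpha_1-\alpha_0|\,\beta_0+\alpha_0\,|\beta_1-\beta_0|.$$
Then
$$\min\{\alpha_1\beta_1,\alpha_0\beta_0\}\ge\min\{\alpha_0,\alpha_1\}\min\{\beta_0,\beta_1\}\ge\alpha_0\beta_0-\Gamma,$$
while
$$a_z(e)=\mathbb E_{D'}\frac{2\alpha_0\beta_0+\alpha_1\beta_0+\alpha_0\beta_1}4\le\mathbb E_{D'}\Big[\alpha_0\beta_0+\frac\Gamma4\Big].$$
Consequently $c_z(e,e')\ge a_z(e)-\frac54\mathbb E_{D'}\Gamma$.

Apply Theorem 1 to $g_z$ with $e$ fixed to $11$. Here $X$ lists the fair bits, and $D$ the chosen endpoints, of the other $m-1$ edges. The term of (1) belonging to a good $e'$ equals $\frac14\mathbb E_{D'}\Gamma$. By (8), at least $0.96m$ choices of $e'$ are good. If $a_z(e)\ge e^{-m/5000}$, it follows that
$$\sum_{e'}c_z(e,e')\ge a_z(e)\Big(0.96m-5\sqrt{2m\log(1/a_z(e))}\Big)\ge0.86\,m\,a_z(e).$$

For each edge $e$ we have $\sum_za_z(e)\ge3/4$. The summands below $e^{-m/5000}$ total at most $Ke^{-m/5000}$, which is at most $0.1$ for small $\gamma$ and large $n$. Hence
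$$\sum_z\sum_{e\ne e'}c_z(e,e')\ge0.86\cdot0.65\,m^2>\frac{m^2}2.$$
This contradicts (9). Thus $(s+1)^{4000d}>e^{\gamma n}$, as required. ∎

Theorem 7 also applies to $\bigvee_{u,v\in[n]}(R_u\wedge S_{uv}\wedge T_v)$, the lineage of the basic hard query in probabilistic databases [Beame et al., 2017]. Fixing the variables $S_{uv}$ to a bipartite expander on $\Omega(n)$ vertices gives $f_G$, and fixing variables does not enlarge a d-DNNF. Branching on all $R_u$ and $T_v$ gives a matching upper bound. The d-DNNF size of this lineage is therefore $2^{\Theta(n)}$.

## 5 Conclusion

By bounding the entropy deficit of product components, we have shown that determinism has an exponential cost even for the shallowest sum-product networks. For CP-models, the exponent is nearly linear in the rank, even when the permitted error is close to 1. For DNFs, the separation from d-DNNF is unconditional, strongly exponential in the exact case, and stable under approximation. Our arguments do not determine the logarithmic factors in Theorem 5, and they do not extend Theorem 7 from expanders to all bounded-degree graphs of large treewidth.
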